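# Linear programs in which every simplex basis is triangular

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factorization of a simplex basis can often be updated just by permuting rows and columns. We ask when this works at every possible pivot, which amounts to asking whether all bases of a given matrix can be permuted into triangular form. The answer was known for $0,\pm1$ matrices with a slack column in every row. We characterize all real matrices of full row rank with this property, and recognize the rational $m\times n$ ones in $O(mn^3)$ arithmetic operations. The problem becomes coNP-complete if only feasible bases are considered.

## 1 Introduction

Consider the linear program

$$\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$. We assume that no column is zero, since such a column belongs to no basis. We call a nonsingular matrix *triangular* if independent permutations of its rows and columns make it upper triangular. We call $A$ *basis-triangular* if all its bases, feasible or not, are triangular. The classical example is the transportation problem [4].

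A simplex code keeps the current basis as a product $B=LW$, where $W$ is triangular. A pivot replaces one column of $W$. Fukasawa and Poirrier [7] give a sparse method that permutes the new matrix back to upper triangular form whenever this is possible, and a related method is due to Schork and Gondzio [10]. When no permutation exists, these methods resort to elimination, as in the Forrest-Tomlin update [5]. In the experiments of [7], permutations were enough for about half of the pivots.

We ask whether one can tell in advance that elimination will never be needed. As long as permutations succeed, $L$ does not change and $W$ is a basis of $L^{-1}A$. Any basis can be reached from any other by column exchanges. In exact arithmetic, permutations therefore succeed along every sequence of exchanges if and only if $L^{-1}A$ is basis-triangular.

For matrices $[K\mid I]$ with $0,\pm1$ entries, this property is understood through the theory of strongly unimodular matrices [2, 3]. However, $L^{-1}A$ need not contain an identity matrix, and appending one can destroy the property. To the best of our knowledge, the general case has been neither characterized nor shown to be decidable in polynomial time. We do both. The main step concerns matrices whose column matroid is connected. For these, we show that all bases are triangular if and only if $B\circ B^{-T}$ is a permutation matrix for every basis $B$, where $\circ$ is the entrywise product. The corresponding statement for a single matrix $B$ is false.

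The paper is organized as follows. Section 2 reduces the question to connected matrices. Section 3 reviews earlier work and proves the characterization. Section 4 turns it into an algorithm and draws the consequences for factorization updates. Section 5 shows that two nearby problems are coNP-complete.

## 2 Reducing to connected matrices

We identify columns with their indices. A *circuit* is a minimal dependent set of columns, and a *basis of a set* of columns is a maximal independent subset. The expansion of a vector in a basis *uses* a column if that column has a nonzero coefficient. To *scale* a matrix is to multiply its rows and columns by nonzero numbers. We need three standard facts, for which we refer to Oxley [9, Chapters 4 and 6].

**(M1)** Being equal or lying in a common circuit is an equivalence relation on a set of columns. Its classes are the *components*, and the set is *connected* if it has only one. The span of the set is the direct sum of the spans of its components. A connected set cannot be partitioned into two nonempty sets whose spans meet only in $0$.

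**(M2)** (Lehman) In a connected set with a distinguished column $e$, every circuit is contained in the union of at most two circuits that contain $e$.

**(M3)** (Tutte; Brylawski and Lucas) If a real matrix $[I\mid T]$ has the same independent column sets as a matrix over $GF(2)$, then $T$ can be scaled to be totally unimodular.

**Lemma 1.** *Let $S$ be a connected set of columns, let $j\in S$, and let $v\ne0$ lie in the span of $S$. Then $S$ has a basis in which the expansion of $v$ uses $j$.*

*Proof.* Adjoin $v$ as a new column. It lies in a circuit with some column of $S$, so by (M1) it lies in a circuit with $j$. Remove $v$ from this circuit and extend the rest to a basis of $S$. □

Let $D_k:=\{j:A_{kj}\neq0\}$ be the support of row $k$. For a basis $B$, let $z(B,k)\in\mathbb R^n$ be the solution of $Az=e_k$ that is supported on the columns of $B$. The matrix $\Gamma(B):=B\circ B^{-T}$ has entries

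$$\Gamma(B)_{kj}=A_{kj}\,z(B,k)_j .$$

Its rows and columns sum to $1$, and it is unaffected by scaling.

**Definition 1.** The matrix $A$ is *paired* if $\Gamma(B)$ is a permutation matrix for every basis $B$. Equivalently, every $z(B,k)$ uses exactly one column $j\in D_k$. We then say that $B$ *pairs* row $k$ with column $j$.

The inverse of an upper triangular matrix is upper triangular. Hence a basis-triangular matrix is paired, and each row is paired with the column that holds its diagonal element.

Let $E_1,\dots,E_p$ be the components of $A$, with spans $V_1,\dots,V_p$. Let $\Pi_t$ be the projection onto $V_t$ along the other spans.

**Lemma 2.** *Let $A$ be paired. For each row $k$ there is a component $E_t$, the* owner *of $k$, such that every basis pairs $k$ with a column of $E_t$. The component $E_t$ owns $\dim V_t$ rows. If $E_t$ owns $k$, then $\Pi_te_k\neq0$. If $E_s$ meets $D_k$ and does not own $k$, then $\Pi_se_k=0$.*

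*Proof.* The sum of $\Gamma(B)_{kj}$ over the basic columns $j\in E_t$ equals $e_k^T\Pi_te_k$, which does not depend on $B$. Every basis has $\dim V_t$ columns in $E_t$. This proves all claims but the last. If $j\in E_s\cap D_k$ and $\Pi_se_k\ne0$, Lemma 1 gives a basis of $E_s$ in which the expansion of $\Pi_se_k$ uses $j$. Any basis of $A$ that contains it pairs $k$ with $j$, so $E_s$ owns $k$. □

The *component graph* of a paired matrix has nodes $1,\dots,p$. It has an arc from $t$ to $s\neq t$ for every row that is owned by $E_t$ and whose support meets $E_s$.

**Definition 2.** The matrix $A$ is *split* if it can be permuted into a block upper triangular form in which the $t$th diagonal block $A^{tt}$ has column set $E_t$ and $\dim V_t$ rows, for a suitable numbering of the components.

A paired matrix whose component graph is acyclic is split, as a topological ordering shows.

**Lemma 3.** *Let $A$ be split. Then its diagonal blocks are connected and have full row rank. Moreover, $A$ is paired if and only if all of them are, and basis-triangular if and only if all of them are.*

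*Proof.* A basis $B$ of $A$ is a union of bases of the components. It is thus block upper triangular with square diagonal blocks $B^{tt}$, which must be nonsingular. It follows that restriction to the rows of $A^{tt}$ is injective on $V_t$, so $A^{tt}$ has the same dependencies as $E_t$. The bases of $A$ therefore correspond to arbitrary choices of one basis in each $A^{tt}$. Since $B^{-1}$ is also block upper triangular, $\Gamma(B)$ is block diagonal with blocks $\Gamma(B^{tt})$. Finally, $B$ is triangular if and only if every $B^{tt}$ is [7, Lemma 2]. □

**Theorem 1.** *A matrix of full row rank without zero columns is basis-triangular if and only if it is split and its diagonal blocks are basis-triangular. In that case, its component graph is acyclic.*

*Proof.* By Lemma 3, it suffices to show that the component graph of a basis-triangular matrix is acyclic. Suppose that it has a cycle through distinct nodes $t_1,\dots,t_q$, with indices taken modulo $q$. There are then rows $k_i$ owned by $E_{t_i}$ and columns $j_i\in E_{t_i}$ such that $A_{k_i,j_{i+1}}\ne0$.

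By Lemmas 1 and 2, each $E_{t_i}$ has a basis in which the expansion of $\Pi_{t_i}e_{k_i}$ uses $j_i$. Extend the union of these bases to a basis $B$, permute $B$ into upper triangular form, and let $\pi$ denote the positions of its rows and columns. Since $(B^{-1})_{j_i,k_i}\ne0$, we have $\pi(j_i)\le\pi(k_i)$. The entry $B_{k_i,j_{i+1}}$ is nonzero, and it is off the diagonal because $k_i$ is paired within $E_{t_i}$. Hence $\pi(k_i)<\pi(j_{i+1})$. Going around the cycle gives a contradiction. □

## 3 Characterizing connected matrices

We first recall what is known, and explain why it does not extend directly. We then prove our main result.

### 3.1 Background and previous work

Crama, Hammer and Ibaraki [3] call a $0,1$ matrix $K$ *strongly unimodular* if all bases of $[K\mid I]$ are triangular. They give a polynomial recognition algorithm and also treat signed matrices. The property is equivalent to $K$ being totally unimodular and remaining so when any one entry is replaced by zero. Conforti and Rao [2] give a decomposition theorem for this class. Condition (c) of Theorem 2 below is modeled on this description.

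Triangularity also appears in coding theory. A nonempty set of columns is a *stopping set* if no row has exactly one nonzero in it. A nonsingular matrix is triangular if and only if it has no stopping set. Indeed, in upper triangular form the last column of any set is alone in its diagonal row. Conversely, without stopping sets we can keep removing a singleton row together with its column. Thus $A$ is basis-triangular if and only if all its stopping sets are dependent. Over $GF(2)$, the latter is the condition for iterative erasure decoding to be optimal [15, 16]. Those works bound the number and the weight of the rows needed to achieve it when redundant rows are allowed.

Strong unimodularity is inherited by submatrices. Without the slack columns, no submatrix can be excluded among $0,1$ matrices, even under connectivity.

**Proposition 1.** *Let $K$ be any $r\times q$ matrix with entries $0,1$, and let $\mathbf 1$ be the all-ones matrix of the same size. Then*

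$$\begin{pmatrix}K&\mathbf 1-K&I_r\\ I_q&-I_q&0\end{pmatrix}$$

*has full row rank, and is connected and basis-triangular.*

*Proof.* The rank is clear. Call columns $j$ and $q+j$ a pair, and call the last $r$ columns slacks. The two columns of a pair sum to the sum of the slacks. One pair together with all slacks is a circuit, which gives connectivity. Any two pairs are dependent.

The last $q$ rows force a stopping set to consist of whole pairs and slacks, and it cannot consist of slacks alone. If it has exactly one pair, it contains every slack, because that pair has exactly one nonzero in each of the first $r$ rows. In all cases it is dependent. □

In particular, a connected basis-triangular matrix need not be scalable to a totally unimodular one. Appending slacks can also destroy the property, since every nonsingular submatrix of $K$ then becomes a diagonal block of some basis.

The matrix $\Gamma(B)$ is the *relative gain array* of control theory [1]. It is known that $\Gamma(B)=I$ does not force $B$ to be triangular [8, 12]. A standard example is

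$$B=\begin{pmatrix}1&1&0&0\\0&1&1&1\\1&1&1&0\\0&0&1&1\end{pmatrix},\qquad 
B^{-1}=\begin{pmatrix}1&-1&0&1\\0&1&0&-1\\-1&0&1&0\\1&0&-1&1\end{pmatrix}. \tag{2}$$

Here $\Gamma(B)=I$, but $B$ has no singleton row. Taking $A=B$ shows that a paired matrix need not be basis-triangular.

### 3.2 Exploiting connectivity

The cancellations in (2) cannot occur in all bases of a connected matrix at once. We call an integer matrix with $m$ rows *unimodular* if all its $m\times m$ minors are $0$ or $\pm1$. We write $A^{(k)}$ for $A$ with row $k$ replaced by zeros.

**Theorem 2.** *Let $A$ be a connected real matrix of full row rank. The following are equivalent.*

*(a) Every basis of $A$ is triangular.*

*(b) For every basis $B$, the matrix $B\circ B^{-T}$ is a permutation matrix.*

*(c) $A$ can be scaled to a $0,\pm1$ matrix that is unimodular and remains so when any one entry is replaced by zero.*

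*(d) $A$ can be scaled to a $0,\pm1$ matrix for which $[A\mid A^{(k)}]$ is unimodular for every row $k$.*

Lemma 4 describes how rows meet circuits. Lemma 5, the main step, uses this to set up an induction on the number of columns. Lemma 6 provides the scaling.

**Lemma 4.** *Let $A$ be connected and paired. Then every circuit has either zero or two columns in $D_k$. Moreover, if a connected set $S$ of columns meets $D_k$, then $S\setminus D_k$ has rank one less than $S$.*

*Proof.* Adjoin $e_k$ as a new column, which preserves connectivity. A circuit through the new column consists of that column and the support of some $z(B,k)$, so it has exactly one column in $D_k$. By (M2), a circuit of $A$ has at most two. It cannot have exactly one, because it supports a solution of $Ax=0$.

Any two columns of $S\cap D_k$ lie in a circuit of $S$, whose other columns are then outside $D_k$. Hence $S$ is spanned by $S\setminus D_k$ and one column of $D_k$. That column is not spanned by $S\setminus D_k$, as row $k$ shows. □

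**Lemma 5.** *Let $A$ be connected and paired, with $n\ge2$. Then deleting any column of $A$ leaves a split matrix.*

*Proof.* Let $a_0$ be the deleted column, let $E_0:=\{0\}$, and let $A'$ be the remaining matrix. Since $a_0$ lies in a circuit, $A'$ has rank $m$, and so it is paired. In this proof, the components $E_1,\dots,E_p$, the projections $\Pi_t$ and the owners are those of $A'$. Set $v_t:=\Pi_ta_0$. Each $v_t$ is nonzero, since otherwise $E_t$ could be separated from the rest of $A$, contrary to (M1). We proceed in four steps.

(i) *Each $D_k$ meets at most two of $E_0,\dots,E_p$. If it meets two, then $(v_t)_k\neq0$ for each $t\ge1$ among them.*

By Lemma 1, choose a basis of each $E_t$, $t\geq1$, so that the expansion of $v_t$ uses a column of $D_k$ whenever $E_t$ contains one. The columns used in these expansions form a circuit together with $a_0$. This circuit has a column of $D_k$ in every set $E_t$, $t\ge0$, that $D_k$ meets. By Lemma 4 there are at most two such sets. If there are two, the circuit has exactly one column of $D_k$ in each, so $(v_t)_k$ is a single nonzero term.

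Let $H$ be the directed graph on $\{0,\dots,p\}$ whose arcs are the rows that meet two of the sets. Each is directed from its owner to the other set. No arc leaves node $0$. The component graph of $A'$ is $H$ without node $0$, so it suffices to show that $H$ is acyclic.

(ii) *Each arc $k$, with tail $t$, determines a set of arcs $F^k$ that carries one unit of flow from $t$ to $0$, and $k$ is the only arc of $F^k$ that leaves $t$.*

Define
$$y^k:=\Pi_t^Te_k/(v_t)_k .$$
Let $B^k$ consist of $a_0$, a basis of $E_t\setminus D_k$, and a basis of every $E_s$ with $s\ne0,t$. By Lemma 4, the columns other than $a_0$ are $m-1$ independent vectors. They are orthogonal to $y^k$, while $(y^k)^Ta_0=1$, so $B^k$ is a basis. For any row $l$, the coefficient of $a_0$ in $z(B^k,l)$ is therefore $y^k_l$. Its part in $E_s$, $s\geq 1$, is the expansion of

$$\Pi_se_l-y^k_l\,v_s. \tag{3}$$

Let $F^k$ be the set of arcs that $B^k$ pairs with a column in their head. All other rows are paired within their owner. Now $B^k$ has one column fewer in $E_t$ than the number of rows that $E_t$ owns, one more in $E_0$, and the same number in every other set. Thus the out-degree minus the in-degree in $F^k$ is $1$ at $t$, $-1$ at $0$, and $0$ elsewhere. Moreover $k\in F^k$, because $B^k$ has no column in $E_t\cap D_k$.

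If $y^k_l=0$, then $z(B^k,l)$ does not use $a_0$. It then equals $z(B,l)$ for a basis $B$ of $A'$, so $l\notin F^k$. This applies to every arc $l$ that enters $t$, since $\Pi_te_l=0$ by Lemma 2. Hence no arc of $F^k$ enters $t$, and exactly one leaves it.

(iii) *If an arc $l\in F^k$ leaves a node $s$ other than the tail of $k$, then $l$ is the only arc of $H$ that leaves $s$.*

Suppose that the vector (3) is nonzero. By Lemma 1, we can replace the basis of $E_s$ in $B^k$ so that the expansion of (3) uses a column of $D_l$. The remaining parts of $z(B^k,l)$ do not change, so it still uses a column of $D_l$ in the head of $l$. This contradicts the assumption that $A$ is paired. Therefore $\Pi_se_l=y_l^kv_s$.

Let $l'$ be any arc that leaves $s$. Then
$$y^{l'}_l=\frac{e_{l'}^T\Pi_se_l}{(v_s)_{l'}}=y^k_l .$$
By (3), the part of $z(B^{l'},l)$ in $E_s$ is zero, so $l\in F^{l'}$. Applying (ii) to $l'$ gives $l=l'$.

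(iv) *$H$ is acyclic.*

Let $k$ be an arc with head $s\ne0$. Since $k\in F^k$, some arc of $F^k$ leaves $s$. By (iii), $s$ has out-degree one in $H$. Consequently all nodes of a directed cycle would have out-degree one, and no path would lead from the cycle to node $0$. But for an arc $k$ of the cycle, $F^k$ contains such a path. □

**Lemma 6.** *A connected basis-triangular matrix can be scaled to a unimodular $0,\pm1$ matrix such that the inverse of every basis has entries $0,\pm1$.*

*Proof.* (i) Replace every nonzero of $A$ by $1\in GF(2)$. Circuits remain dependent by Lemma 4, and bases remain independent because they are triangular. By (M3), we can scale the columns of $A$ so that $B^{-1}A$ is totally unimodular for some basis $B$. The nonzeros of a kernel vector supported on a circuit then have equal absolute values.

Any two columns of $D_k$ lie in a circuit that has no other column in $D_k$. Their entries in row $k$ therefore have equal absolute values. After scaling the rows, $A$ has entries $0,\pm1$. Its bases are triangular, so it is unimodular.

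(ii) Let $y^T$ be the row of $B^{-1}$ that corresponds to a column $j$ of a basis $B$. It is integral, and $y^TA$ has entries $0,\pm1$. We must show that $|y_k|\le1$ for every $k$.

Let $P:=\{i:y^Ta_i=0\}$, a set of rank $m-1$. For every basis $J$ of $P$ and every $j'\notin P$, the set $J+j'$ is a basis of $A$, and $z(J+j',k)_{j'}=\pm y_k$. If some $j'\notin P$ lies in $D_k$, then $|y_k|=\Gamma(J+j')_{kj'}\le1$.

Otherwise $D_k\subseteq P$. Choose $i\in D_k$, and let $X$ be the component of $P$ that contains $i$. For $j'\notin P$, the vector $u_{j'}:=a_{j'}-(y^Ta_{j'})a_j$ lies in the span of $P$. Suppose that all these vectors lie in the span of $P\setminus X$. Then all columns outside $X$ lie in the span of $(P\setminus X)+j$, which meets the span of $X$ only in $0$. This contradicts connectivity.

Hence some $u_{j'}$ has a nonzero part in the span of $X$. By Lemma 1, $P$ has a basis $J$ in which the expansion of $u_{j'}$ uses $i$. The unique circuit in $J+j+j'$ then contains $i$ and $j$. The vector $z(J+j,k)-z(J+j',k)$ is a kernel vector supported within this circuit, so its entries at $i$ and $j$ have equal absolute values. At $j$ this value is $|y_k|$. At $i$ it is at most $1$, because $A_{ki}z_i\in\{0,1\}$ for both solutions $z$. □

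*Proof of Theorem 2.* (a) ⇒ (d). Scale $A$ as in Lemma 6. Every nonzero $(m-1)\times(m-1)$ minor of $A$ is a cofactor of some basis, so it equals $\pm1$. Let $Z$ be an $m\times m$ submatrix of $[A\mid A^{(k)}]$. If $Z$ contains both copies of some column, their difference is $0$ or $\pm e_k$. Then $\det Z$ is zero or, up to sign, an $(m-1)\times(m-1)$ minor of $A$.

Otherwise, $Z$ arises from an $m\times m$ submatrix $Z_0$ of $A$ by replacing some entries of row $k$ by zero. Let $w$ be the vector of cofactors of that row, so that $Z_0w=\det(Z_0)e_k$. Then $\det Z$ is the sum of some of the terms $A_{kj}w_j$, each of which is $0$ or $\pm1$. If $Z_0$ is nonsingular, only one term is nonzero, because $A$ is paired. If $Z_0$ is singular and $w\ne0$, then $Z_0$ has rank $m-1$ and the support of $w$ is a circuit. By Lemma 4, there are then either no nonzero terms or two that cancel. In all cases $\det Z\in\{0,\pm1\}$.

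(d) ⇒ (c). Immediate.

(c) ⇒ (b). Replacing the entry $B_{kj}$ of a basis by zero multiplies its determinant by $1-\Gamma(B)_{kj}$. Hence $\Gamma(B)_{kj}\in\{0,1,2\}$. A nonnegative integer matrix whose rows and columns sum to $1$ is a permutation matrix.

(b) ⇒ (a). We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and let $B$ be a basis. Since $A$ has a circuit, some column is not in $B$. Delete it. The remaining matrix is paired, and it is split by Lemma 5. By Lemma 3, its diagonal blocks are connected and paired, so they are basis-triangular by induction. By Lemma 3 again, $B$ is triangular. □

## 4 Recognizing basis-triangular matrices

Theorems 1 and 2 reduce recognition to at most $m$ tests of total unimodularity. Truemper's algorithm [14], which rests on Seymour's decomposition theorem [11], performs such a test on an $r\times q$ matrix in $O((r+q)^3)$ operations.

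**Algorithm 1.** Deciding whether all bases are triangular.

**Input:** $A\in\mathbb Q^{m\times n}$ of rank $m$, without zero columns.

**Step 1:** Find a basis $B$ and permute it into upper triangular form, for instance by [7, Algorithm 1]. If this is impossible, answer no.

**Step 2:** Compute the components of $A$. Assign each row to the component that contains its diagonal element in $B$, and form the component graph for this assignment. If it has a cycle, answer no. Otherwise, obtain the diagonal blocks $A^{tt}$ and their bases $B^{tt}$.

**Step 3:** For each block, choose a spanning tree in the bipartite graph of its nonzeros. Scale the block so that the entries on the tree equal $1$. If some entry is not $0$ or $\pm1$, answer no.

**Step 4:** For each scaled block and each of its rows $k$, test whether $(B^{tt})^{-1}[A^{tt}\mid (A^{tt})^{(k)}]$ is totally unimodular. Answer yes if all tests succeed, and no otherwise.

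**Theorem 3.** *Algorithm 1 decides whether a rational $m\times n$ matrix of rank $m$ is basis-triangular. It runs in polynomial time and uses $O(mn^3)$ arithmetic operations. If the answer is no, at most $n$ further runs produce a basis that is not triangular.*

*Proof.* If $A$ is basis-triangular, Step 2 assigns each row to its owner, and the graph is acyclic by Theorem 1. If the graph is acyclic, then $A$ is split. By Lemma 3, it remains to check that Steps 3 and 4 decide condition (d) for each block.

The bipartite graph of a block is connected by (M1). Hence two scalings of the block in which the tree entries are $\pm1$ differ only by signs of rows and columns. Such signs do not affect (d), so we may test the scaling found in Step 3. After that scaling, $B^{tt}$ is triangular with entries $0,\pm1$, and has determinant $\pm1$. The matrix tested in Step 4 contains an identity matrix. It is therefore totally unimodular if and only if $[A^{tt}\mid(A^{tt})^{(k)}]$ is unimodular.

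The components can be read from the bipartite graph of the nonzeros of $B^{-1}A$ [9, Chapter 4]. Steps 1 to 3 thus need only Gaussian elimination and graph searches. Step 4 performs $m$ tests, each in $O(n^3)$ operations.

To find a nontriangular basis, consider the columns in turn. Delete a column if the rank stays $m$ and the answer stays no. The final matrix has a nontriangular basis. It has no other column, since any such column would have been deleted. □

Applying Theorem 3 to $L^{-1}A$ answers the question of Section 1.

**Corollary 1.** *Given a rational matrix $A$ of full row rank and a rational factorization $B=LW$ of one of its bases, with $W$ triangular, one can decide in polynomial time whether permutations alone update the factorization along every sequence of basis exchanges.*

The characterization also limits the linear programs for which this can happen, whatever factorization is chosen.

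**Corollary 2.** *Suppose that $L^{-1}A$ is basis-triangular for some nonsingular $L$. Then row operations and a scaling of the variables turn $A$ into a totally unimodular matrix.*

*Proof.* Row operations do not change the tableau $B^{-1}A$, so we may assume that $L=I$. By Theorem 1, the tableau is block diagonal with blocks $(B^{tt})^{-1}A^{tt}$. By Lemma 6, each of these can be scaled to be totally unimodular. □

For rational data, such a problem (1) can thus be solved in strongly polynomial time by Tardos's algorithm [13].

The converse of Corollary 2 is false. Let the rows of $A$ be the signed fundamental cycles of an orientation of $K_{3,3}$. This matrix is totally unimodular and connected, and its circuits are the minimal edge cuts. The support of every row of $L^{-1}A$ contains a cycle. Write the two sides of the graph as $\{1,2,3\}$ and $\{4,5,6\}$. Up to symmetry, the cycle is $(1,4,2,5)$ or $(1,4,2,5,3,6)$. Each has four edges in the minimal cut between $\{1,2,6\}$ and $\{3,4,5\}$. By Lemma 4, $L^{-1}A$ is not basis-triangular for any $L$.

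## 5 Feasible bases and redundant rows

Theorem 3 considers all bases, and it assumes full row rank. Neither restriction can be removed unless P = NP.

**Theorem 4.** *The following problems are coNP-complete, even if all data are $0$ or $\pm1$.*

*(a) Given $A$ of full row rank and $b$, decide whether every feasible basis of (1) is triangular.*

*(b) Given a matrix whose rows may be dependent, decide whether every stopping set is dependent.*

*Proof.* Both problems are in coNP, the certificates being a feasible nontriangular basis and an independent stopping set.

(a) It is NP-complete to decide whether a directed graph has a simple directed path from $s$ to $t$ through a given arc $f$ [6]. We may assume that the graph is weakly connected. Let $N$ be its node-arc incidence matrix, with $+1$ at the tails and with row $t$ deleted. Consider the system

$$Nx=e_s,\qquad u_1+u_2-x_f=-1,\qquad u_1-u_2=0,\qquad x,u\ge0 .$$

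Every basis contains $u_1$ or $u_2$. Suppose that it contains only one of them. Then the last row is a singleton, and after removing it with its column, so is the preceding row. What remains is a basis of $N$, which is triangular. Hence the whole basis is triangular.

A basis that contains both $u_1$ and $u_2$ is not triangular, because these two columns form a stopping set. Its other columns form a spanning tree. In the basic solution, $x$ is the signed incidence vector of the tree path from $s$ to $t$, and $u_1=u_2=(x_f-1)/2$. This is feasible if and only if the path is directed and uses $f$. Every such path extends to a spanning tree, which completes the reduction.

(b) Take a formula in conjunctive normal form with at least one clause. Introduce a pair of columns $g,g'$, and a pair $w_\ell,w'_\ell$ for each of the two literals $\ell$ of every variable. The rows are the linear forms

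$$g-g',\qquad w_\ell-w'_\ell,\qquad w_x-w_{\neg x}+g-g',\qquad g+\sum_{\ell\in C}(w_\ell-w'_\ell),$$

for all literals $\ell$, variables $x$ and clauses $C$. A vector is in the kernel if and only if $g=g'=0$ and the four coordinates of each variable are equal. Thus a set of columns is dependent if and only if it contains the pairs of two opposite literals.

Every stopping set is a union of pairs. If it omits $g$, the rows of the third type force it to contain opposite literals. A union of pairs that contains $g$ is a stopping set if and only if it contains a literal of every clause. Hence an independent stopping set exists if and only if the formula is satisfiable. □

## 6 Conclusion

We have characterized the real matrices of full row rank whose bases are all triangular, and recognized the rational ones in polynomial time. For a given starting factorization, this decides whether some sequence of basis exchanges forces an elimination step. If none does, the linear program is a totally unimodular one up to row operations and scaling.

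We leave open the case where the factorization is not given: for which matrices $A$ is there an $L$ such that $L^{-1}A$ is basis-triangular? Corollary 2 gives a necessary condition, and the example of $K_{3,3}$ shows that it is not sufficient.
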